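# The Price of Orientation Equivariance in Simplicial Recurrent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial recurrent models such as STORM exchange information through signed boundary operators, so their forecasts can depend on how simplices are oriented. We study what it costs to remove this dependence on all complexes. Our main result is a sharp lower bound for finite-horizon networks of this type, with any cell built from arithmetic, comparisons, exponentials and logarithms. If reorientation never changes a node output by more than $\varepsilon$, then nodes that agree under an explicit weak color refinement have outputs within $2\varepsilon$. In particular, when node inputs are spatially constant and flows vanish, equivariant node forecasts ignore the complex and all edge and triangle data. On graphs, a weight-tied STORM attains this limit. Given extra blank steps, it reproduces the node outputs of any such network within $\varepsilon$ on any finite dataset. With triangles, weight tying is no longer optimal. For every $k$, some STORM with a finite input alphabet has exactly orientation-invariant node outputs, yet separates two clique complexes that the $k$-dimensional Weisfeiler–Leman test does not.

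## 1 Introduction

Measurements on traffic and water networks come in two kinds. Flows change sign when an edge is reversed, whereas unsigned quantities, such as occupancy or pipe diameter, do not. Simplicial networks store both relative to an arbitrary reference orientation (Schaub et al., 2021), which should have no effect on a forecast.

STORM (Anonymous, 2026) places Hodge filters and boundary injections inside the gates of an LSTM. Its authors prove permutation equivariance and note that the cell is not orientation equivariant. They propose, as future work, to repair this by separating equivariant candidates from invariant gates. We ask how much any repair of the cell can achieve.

**Related works.** Odd activations make simplicial convolutions orientation equivariant (Roddenberry et al., 2021; Bodnar et al., 2021). These layers are known to be unsuitable for unsigned signals, which has motivated unsigned operators (Fuchsgruber et al., 2025; Cavallo et al., 2026). Those observations concern individual layers. The difference between invariant outputs and invariant hidden layers has been studied for identifiable networks (Shahverdi et al., 2026) and for node identifiers (Bechler-Speicher et al., 2025; Soeteman et al., 2026). Appendix A gives further comparisons and credits the techniques we borrow.

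**Motivation.** Limitations of single layers do not settle the question. A recurrent model might use the reference orientation internally and cancel its effect before the readout, exactly or approximately. A lower bound must therefore constrain only the outputs. We find that, for node forecasts, internal use of the orientation adds no separating power on graphs, but adds a great deal once triangles are present.

**Contributions.**

- **C1. Architecture.** Linear constraints on the weights make the unmodified STORM cell orientation equivariant at every order (Proposition 1). We call the result Paired STORM.
- **C2. Lower bound.** For finite-horizon signed networks with cells definable from arithmetic and the exponential, worst-case orientation sensitivity is at least half of any output gap between nodes of equal refined color (Theorem 1). On finite sets of graphs, Paired STORM with extra blank steps matches such a network's node outputs to within that sensitivity (Theorem 2). Both constants are optimal.
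- **C3. Separation.** At order two and with finite input alphabets, STORMs with invariant node outputs are not bounded by any level of the Weisfeiler–Leman (WL) hierarchy (Theorem 3). The width grows with the level, and the horizon is constant.

## 2 Background

Fix a maximum order $K\ge1$ and a horizon $T$. Each oriented $k$-simplex $\sigma$ carries an input history $x(\sigma)=(x_1(\sigma),\dots,x_T(\sigma))$ of row vectors. For $k\geq 1$, reversing $\sigma$ multiplies each $x_t(\sigma)$ by a diagonal sign matrix $\mathbf E_k$. Coordinates with sign $-1$ are *flows*, and the others are *unsigned*. Nodes have only one orientation.

Histories range over prescribed nonempty sets $\mathcal X_k$ that are closed under reversal. These may be finite, bounded, or the whole space. An *instance* $\mathcal K$ is a finite simplicial complex of order at most $K$ with such inputs. A reference orientation $o$ turns it into boundary matrices $\mathbf B_k$ and input matrices $\mathbf X_t^{(k)}$. In $\mathbf B_1$, the head of an edge has sign $+1$.

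**STORM.** Starting from zero states, with unit time steps, each order is updated by

$$
\mathbf c_t=\mathbf f_t\odot\mathbf c_{t-1}+\operatorname{sigmoid}(\mathbf G_i)\odot\tanh(\mathbf G_z),\qquad
\mathbf h_t=\operatorname{sigmoid}(\mathbf G_o)\odot\tanh(\mathbf c_t),
\tag{1}
$$

$$
\mathbf f_t=\exp\!\big(-1/\operatorname{clamp}(\operatorname{softplus}(\mathbf G_\tau),\tau_{\min},\tau_{\max})\big),\qquad 0<\tau_{\min}<\tau_{\max}.
\tag{2}
$$

Each pre-activation is a bias plus a sum of terms $\mathbf A\mathbf Z\boldsymbol\Theta$. Here $\mathbf Z$ is a current input or previous hidden state, and $\boldsymbol\Theta$ is a learned, order-specific matrix. In a *self term*, $\mathbf A=\mathbf I$. In a *topological term*, $\mathbf A$ is a power, at most $P$, of a lower or upper Hodge Laplacian, or a boundary injection, or their product. The readout is affine in $\mathbf h_T$. Fixed rescalings of the operators are absorbed into $\boldsymbol\Theta$.

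**Signed networks.** The lower bound covers a larger class. A *signed network of depth $R$* starts with the input histories $\mathbf z_0^{(k)}$ and computes

$$
\mathbf z_{s+1}^{(k)}=\phi_{s,k}\big(\mathbf z_s^{(k)},\ \mathbf B_k^\top\mathbf z_s^{(k-1)},\ \mathbf B_{k+1}\mathbf z_s^{(k+1)}\big),\qquad 0\le s<R.
\tag{3}
$$

The maps $\phi_{s,k}$ act row by row and do not depend on the instance. We say that a simplex *hears* the last two arguments. The output $F(\mathcal K,o,v)$ is the final, scalar state of node $v$.

The network is *tame* if each $\phi_{s,k}$ is first-order definable from real constants, $+$, $\cdot$, $<$ and $\exp$. This allows sigmoid, tanh, softplus, ReLU, clamp, division and discontinuous tests. We use the theorem of Wilkie (1996): **every subset of $\mathbb R$ definable in this way is a finite union of points and intervals.**

Applying boundary matrices one at a time and storing intermediate results shows that each node-output coordinate of STORM is a tame signed network of depth at most $2(P+1)T$. The same unrolling applies to LightSTORM and to any redesign of the cell from these operations.

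## 3 Paired STORM

We let each simplex of positive order keep one half of its channels for each of its two orientations. Let $\boldsymbol\Pi$ swap the halves. For a term $\mathbf A\mathbf Z\boldsymbol\Theta$ whose source has order $j\ge1$, put $\mathbf R=\mathbf E_j$ if $\mathbf Z$ is an input and $\mathbf R=\boldsymbol\Pi$ if it is a hidden state. A STORM is *paired* if it satisfies three conditions.

- **P1.** At positive orders, self terms satisfy $\mathbf R\boldsymbol\Theta=\boldsymbol\Theta\boldsymbol\Pi$, and bias rows satisfy $\mathbf b\boldsymbol\Pi=\mathbf b$.
- **P2.** Topological terms satisfy $\mathbf R\boldsymbol\Theta=-\boldsymbol\Theta$ if the source order is positive, and $\boldsymbol\Theta\boldsymbol\Pi=-\boldsymbol\Theta$ if the target order is positive.
- **P3.** At positive orders, unsigned outputs are affine in $\mathbf h(\mathbf I+\boldsymbol\Pi)$, and flow outputs are linear in $\mathbf h(\mathbf I-\boldsymbol\Pi)$.

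This is the regular-representation construction of Cohen & Welling (2016), applied at each simplex. The cell (1)–(2) is unchanged.

## 4 Theoretical Analysis

We first verify equivariance, then bound the node outputs of all tame signed networks, and finally compare orders one and two. The proofs are in Appendix B.

**Equivariance.**

**Proposition 1 (Orientation equivariance).** *In a Paired STORM, reversing any set of positive-order simplices multiplies their rows of $\mathbf h_t$ and $\mathbf c_t$ by $\boldsymbol\Pi$ and leaves all other rows unchanged. Flow outputs change sign on the reversed simplices, and all other outputs are unchanged.*

Reversal permutes the gates along with the states, so the gates themselves need not be invariant.

**Lower Bound on Orientation Sensitivity.** Define the *defect* of a signed network by

$$
\varepsilon(F):=\sup\,|F(\mathcal K,o,v)-F(\mathcal K,o',v)|,
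$$

with the supremum over all instances, nodes and pairs of orientations. A model that is equivariant by design has defect zero.

Group the positive-order simplices of an instance into connected components under the face relation. A component, together with its nodes, is a *block*. Different blocks meet only in nodes. In a graph, the blocks are the edges.

Given a node coloring, a *port* at $v$ is the isomorphism type of a block containing $v$, equipped with its positive-order inputs, its node colors, and the mark $v$. A port is *silent* if its block is monochromatic and all its flows vanish. Two ports are *opposite* if they are the types of the two ends of a monochromatic single-edge block with nonzero flow. We *reduce* a multiset of ports by deleting silent ports and canceling opposite pairs. Define

$$
\chi_0(v)=x(v),\qquad
\chi_{r+1}(v)=\big(\chi_r(v),\ \text{reduced multiset of }\chi_r\text{-colored ports at }v\big).
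\tag{4}
$$

These colors do not depend on the reference orientation. On a graph without flows, (4) is ordinary color refinement, except that a node disregards neighbors of its own color.

**Theorem 1 (Price of orientation equivariance).** *Let $F$ be a tame signed network of depth at most $2r$. If $v\in\mathcal K$ and $v'\in\mathcal K'$ satisfy $\chi_r(v)=\chi_r(v')$, then for all orientations $o,o'$,*

$$
|F(\mathcal K,o,v)-F(\mathcal K',o',v')|\le2\,\varepsilon(F).
$$

*The constant $2$ is optimal, already for STORM on graphs.*

The inequality is independent of width, weight norms and horizon, and it assumes no symmetry of the hidden states. The proof first shows that reorientation can conceal silent blocks in pairs, so that only their parity could matter. Tameness then rules out parity.

**Corollary 1 (Blindness to unsigned data).** *Consider a finite test set in which all nodes have the same input history and all flows vanish. The complexes and their unsigned higher-order inputs are arbitrary. The outputs of a tame signed network $F$ lie in an interval of length $2\varepsilon(F)$. For any scalar node target with standard deviation $s>0$, the mean squared error divided by $s^2$ satisfies*

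$$
\mathrm{NMSE}\ge\max\{0,\ 1-\varepsilon(F)/s\}^2 .
$$

In this setting, an equivariant model cannot beat the constant predictor, whatever tame cell it uses.

**Optimality on Graphs.**

**Theorem 2 (Weight tying suffices at order one).** *Let $K=1$, and fix $r$ and a finite set of instances.*

1. *Every real function of $\chi_r$ on their nodes is the output of some Paired STORM that reads the $T$ inputs followed by $2r$ zero inputs.*
2. *For every tame signed network $F$ of depth at most $2r$, some such Paired STORM $G$ satisfies $|F-G|\le\varepsilon(F)$ at all these nodes and under all orientations. The factor $1$ is optimal.*

Thus (4) describes exactly which nodes of graphs can be separated by tame signed networks of defect zero.

**Separation at Order Two.**

**Theorem 3 (Invariant outputs beyond Weisfeiler–Leman).** *For every $k$ there are a finite alphabet of node inputs, a STORM $F$ with horizon $21$, and two clique complexes $\mathcal K_0,\mathcal K_1$ of order two with nodes $w_0,w_1$, such that:*

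1. *$F$ has defect zero over all complexes of order at most two with node inputs from this alphabet and zero higher-order inputs;*
2. *$F$ outputs $1$ at $w_0$ and $0$ at $w_1$;*
3. *$k$-WL does not distinguish the node-colored graphs underlying $(\mathcal K_0,w_0)$ and $(\mathcal K_1,w_1)$, and every Paired STORM gives $w_0$ and $w_1$ equal outputs at all times.*

Every orientation of a triangle $wab$ distinguishes $a$ from $b$, as seen from $w$. The network turns these arbitrary choices into names for the neighbors of $w$, reconstructs the link of $w$, and reports only a property of its isomorphism type.

## 5 Examples

The following examples show that the constants and hypotheses of Theorem 1 are needed.

**Sharp constants.** Take all inputs to be zero. Let $m(v)=(\mathbf B_1\mathbf 1)(v)$, the in-degree of $v$ minus its out-degree, and set

$$
F(v)=\begin{cases}-1,&m(v)=0,\\ +1,&|m(v)|=1,\\ 0,&|m(v)|\ge2.\end{cases}
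$$

A STORM computes $F$ exactly, by Lemma B.5. Nodes of even degree output $-1$ or $0$, and nodes of odd degree output $0$ or $1$, so $\varepsilon(F)=1$. An isolated node and an endpoint of an isolated edge have equal colors, but their outputs are $-1$ and $1$. This attains the constant in Theorem 1. A tame signed network of defect zero gives these nodes equal outputs, so it errs by at least $1$ at one of them. This attains the constant in Theorem 2.

**Tameness is needed.** The signed network $\cos(\pi m(v))=(-1)^{\deg v}$ has defect zero and separates the same two nodes.

**Unbounded degrees are needed.** A polynomial that agrees with $(-1)^m$ on the integers in $[-D,D]$ gives a tame network. It separates those nodes and is invariant on all graphs of degree at most $D$.

**An inaccessible target.** The total unsigned load $|\mathbf B_1|\mathbf X_T^{(1)}$ at each node is linear, local and orientation invariant. In the setting of Corollary 1, whenever this load varies, every tame signed network of defect zero has NMSE at least $1$ on it. A single unsigned incidence operator computes it exactly.

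## 6 Conclusion

STORM can be made orientation equivariant without changing its cell. For node forecasts, equivariance on all complexes has a cost that no other tame cell avoids while communication uses only signed operators. On graphs, weight tying loses no further separating power. With triangles, orientation-dependent hidden states compute invariants that weight tying cannot.

# Appendix

## A Extended Related Work

**Unsigned signals.** Fuchsgruber et al. (2025) observe that Hodge-based models treat every edge signal as a flow. Cavallo et al. (2026) observe that oriented filters applied to unsigned signals depend on the orientation. Theorem 1 gives a quantitative obstruction for whole nonlinear networks, including those that distinguish flow channels from unsigned channels. On plain graphs, the stable partitions of (4) are the external equitable partitions used in synchronization theory (Schaub et al., 2016). What is new is that they also constrain networks whose hidden states do not respect them.

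**Invariant outputs and invariant layers.** Shahverdi et al. (2026) derive layerwise equivariance from end-to-end equivariance under an identifiability assumption. We make no such assumption and allow a positive defect. Bechler-Speicher et al. (2025) and Soeteman et al. (2026) obtain extra invariant expressive power from supplied node identifiers. The latter also prove collapse results, and show that ReLU graph networks cannot express degree parity. In Theorem 3, the only auxiliary choice is the orientation that STORM already requires.

**Techniques.** Indistinguishability through coverings goes back to Angluin (1980). Naor & Stockmeyer (1995) exploit odd degrees to break symmetry. Macintyre & Sontag (1993) apply definability to neural networks. Resolving Cai–Fürer–Immerman graphs by choices that do not affect the answer is an idea from logics with symmetric choice (Gire & Hoang, 1998).

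## B Theoretical Analysis

### B.1 Orientation Equivariance Proof

*Proof of Proposition 1.* Let the diagonal sign matrices $\mathbf Q_k$ record the reversals, with $\mathbf Q_0=\mathbf I$. We use induction on $t$, starting from the zero state.

In a topological term from order $j$ to order $k$, the operator $\mathbf A$ becomes $\mathbf Q_k\mathbf A\mathbf Q_j$. By the first condition in P2, $\mathbf Z\boldsymbol\Theta$ becomes $\mathbf Q_j\mathbf Z\boldsymbol\Theta$. The term therefore becomes $\mathbf Q_k\mathbf A\mathbf Z\boldsymbol\Theta$. By the second condition in P2, this multiplies its reversed rows by $\boldsymbol\Pi$.

Self terms and biases transform in the same way, by P1. The entrywise operations (1)–(2) commute with channel permutations, which completes the induction. P3 gives the statement about outputs. ∎

### B.2 Lower Bound Proof

**Setting.** Fix a tame $F$ of depth $R\le2r$, and assume $\varepsilon=\varepsilon(F)<\infty$.

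The *free run* of an oriented block $\beta$ applies (3) to its positive-order simplices with $\mathbf B_1^\top\mathbf z_s^{(0)}$ replaced by zero. Inside any complex, a block follows its free run as long as all its nodes have equal states. For a node $u$ of $\beta$, let

$$
\mu(\beta,u):=\big((\mathbf B_1\mathbf z_s^{(1)})(u)\big)_{0\le s<R}
$$

be the messages that $u$ receives in the free run.

Suppose that all flows of $\beta$ vanish. Reversing all its positive-order simplices negates $\mathbf B_1$, but preserves the input matrices and every $\mathbf B_k$ with $k\ge2$. It therefore preserves the free run and negates $\mu(\beta,u)$.

Let $\Lambda$ be the additive group generated by the vectors $\mu(\beta,u)$ of all such flow-free blocks. Given an instance $\mathcal U$ and a vector $b(p)$ for each node $p$, let $F_b$ be the network in which the $s$-th component of $b(p)$ is added to $(\mathbf B_1\mathbf z_s^{(1)})(p)$. We call $b$ a *source*.

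**Lemma B.1 (Even changes of source).** *If $b,b'\in\Lambda^{V(\mathcal U)}$ and $b-b'\in(2\Lambda)^{V(\mathcal U)}$, then for every node $p$ and all orientations $o,o'$,*

$$
|F_b(\mathcal U,o,p)-F_{b'}(\mathcal U,o',p)|\le\varepsilon .
$$

*Proof.* We realize both values on one instance. Choose finitely many triples $(p_j,\beta_j,u_j)$, with $\beta_j$ flow-free, and integers $w_j\equiv w'_j\pmod 2$, such that

$$
b(q)=\sum_{j:\,p_j=q}w_j\,\mu(\beta_j,u_j),\qquad b'(q)=\sum_{j:\,p_j=q}w'_j\,\mu(\beta_j,u_j).
$$

**Step 1: Trees of blocks.** Fix $j$. For each node $u$ of $\beta_j$, choose $n_u\ge\max(|w_j|,|w_j'|)+2$, with $n_{u_j}\equiv w_j \pmod 2$ and all other $n_u$ even. Start with one node. Repeatedly attach fresh copies of $\beta_j$, each at a single node, so that every node plays the role of $u$ in exactly $n_u$ copies. This produces an infinite, locally finite complex $\mathcal T_j$.

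Give each copy a sign. At every node, we require the signs of the copies in which it has role $u$ to sum to $w_j$ if $u=u_j$, and to $0$ otherwise. Signs can be chosen outward from the initial node. Indeed, when a node is reached, at most one of its copies has a sign, and the choice of $n_u$ ensures that both signs are needed in each role.

Orient the positive copies like $\beta_j$ and the negative copies like its full reversal. The same procedure with $w_j'$ gives a second orientation. Since $\beta_j$ is flow-free, both orient the same complex with the same signal.

**Step 2: Assembly.** Let $A=\prod_jV(\mathcal T_j)$, and define $\mathcal M$ on the node set $V(\mathcal U)\times A$ as follows.

- For each $a\in A$, place a copy of $\mathcal U$ on $V(\mathcal U)\times\{a\}$.
- For each $j$ and each choice of the coordinates $a_i$ with $i\ne j$, place a copy of $\mathcal T_j$ on the nodes $(p_j,a)$ obtained by varying $a_j$.
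- Give node $(q,a)$ the input of $q$.

These copies share no positive-order simplex. Hence $\mathcal M$ is a locally finite simplicial complex of order at most $K$, with inputs in the sets $\mathcal X_k$.

**Step 3: States.** Orient $\mathcal M$ using $o$ and the signs for $(w_j)$. We claim that every copy of $\mathcal U$ has the states of $F_b$ on $(\mathcal U,o)$, and every block in a copy of $\mathcal T_j$ follows its free run.

Assume this at layer $s$. All nodes in a copy of $\mathcal T_j$ then have the state of $p_j$, so its blocks continue their free runs. By Step 1, the messages from these blocks to $(q,a)$ sum to the $s$-th component of $b(q)$. The claim follows at layer $s+1$.

The output at $(p,a)$ is thus $F_b(\mathcal U,o,p)$. Using $o'$ and $(w'_j)$ instead gives $F_{b'}(\mathcal U,o',p)$. By locality of (3), neither value changes if we restrict $\mathcal M$ to the subcomplex induced by nodes within graph distance $R$ of $(p,a)$. This is a finite instance, so the values differ by at most $\varepsilon$. ∎

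**Lemma B.2 (Arbitrary changes of source).** *For all $b,b'\in\Lambda^{V(\mathcal U)}$, all nodes $p$ and all orientations $o,o'$,*

$$
|F_b(\mathcal U,o,p)-F_{b'}(\mathcal U,o',p)|\le2\varepsilon .
$$

*Proof.* Call the two values $y$ and $y'$. For real $\lambda$, put

$$
g(\lambda):=F_{b+\lambda(b'-b)}(\mathcal U,o,p).
$$

This is a finite composition of definable maps, so it is definable. Lemma B.1 gives $|g(n)-y|\le\varepsilon$ for even integers $n$, and $|g(n)-y'|\le\varepsilon$ for odd integers $n$.

If $|y-y'|>2\varepsilon$, the definable set $\{\lambda:|g(\lambda)-y|\le\varepsilon\}$ contains every even integer and no odd integer. It is then not a finite union of points and intervals, contradicting Wilkie's theorem. ∎

It remains to express the outputs at $v$ and $v'$ through two sources on one instance. Taking a disjoint union, we may assume that both nodes lie in $(\mathcal K,o)$.

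Let $\pi:V(\mathcal U)\to V(\mathcal K)$ be a map. A block of $\mathcal U$ is *faithful* for $\pi$ if $\pi$ maps it isomorphically, with its inputs, onto a block of $\mathcal K$. It is *collapsed* if $\pi$ is constant on it.

**Lemma B.3 (Common unfolding).** *Suppose $\chi_r(v)=\chi_r(v')$. There is an instance $\mathcal U$, grown from a root of level $r$ by attaching blocks at single nodes. A block attached at level $\ell\geq1$ has its other nodes at level $\ell-1$. There are also input-preserving node maps $\pi_1,\pi_2$ to $\mathcal K$, sending the root to $v$ and $v'$, such that for $i=1,2$:*

1. *every block is faithful or collapsed for $\pi_i$, and every collapsed block with nonzero flow is a single edge;*
2. *at each node $p$ of positive level, the faithful blocks correspond bijectively to the blocks at $\pi_i(p)$;*
3. *at each such $p$, the collapsed edges with nonzero flow split into opposite pairs.*

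*Proof.* We build outward, maintaining $\chi_\ell(\pi_1p)=\chi_\ell(\pi_2p)$ for nodes of level $\ell$. Consider a node $p$ of level $\ell\ge1$. Unless it is the root, it already lies in one *parent block*.

**Step 1: List the ports.** Let $L_i$ list the blocks at $\pi_i(p)$, each with its $\chi_{\ell-1}$-colored port. The two lists have the same reduction. The parent block has only nodes of level at least $\ell$, so both maps give it the same $\chi_{\ell-1}$-colored port at $p$.

**Step 2: Pad the lists.** If the parent is collapsed for $\pi_i$ and has nonzero flow, add its port and the opposite port to $L_i$. Then add further opposite pairs until the non-silent ports in the two lists agree as multisets. This is possible because the reductions agree. Every added entry stands for an edge collapsed to $\pi_i(p)$.

**Step 3: Remove the parent.** If its port is non-silent, the parent is represented in both lists. Remove these two entries. If its port is silent, remove its entry from $L_i$ for each $i$ for which it is faithful. The non-silent multisets still agree.

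**Step 4: Attach blocks.** Match the remaining non-silent entries by port. For each matched pair, attach a fresh copy at $p$, and extend $\pi_1$ and $\pi_2$ according to the two entries. For each remaining silent entry of $L_i$, attach a fresh copy that is faithful for $\pi_i$ and collapsed to $\pi_{3-i}(p)$ for $\pi_{3-i}$.

The two images of each new node have equal $\chi_{\ell-1}$ colors. For matched entries, this follows from equality of ports. For silent entries, it follows from monochromaticity and $\chi_{\ell-1}(\pi_1p)=\chi_{\ell-1}(\pi_2p)$. In particular, the images have equal inputs, which we assign to the new node. Properties 1–3 hold by construction. ∎

*Proof of Theorem 1.* Take $\mathcal U$ from Lemma B.3, and fix $i\in\{1,2\}$. Define an orientation $o_i$ of $\mathcal U$ as follows. Faithful blocks inherit $o$. Collapsed edges with nonzero flow are oriented so that their first nonzero flow coordinate is positive. The remaining blocks are oriented arbitrarily. Put

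$$
b_i(p):=-\sum_\beta\mu(\beta,p)\in\Lambda,
$$

where the sum is over the flow-free blocks at $p$ that are collapsed for $\pi_i$.

For the run of $F_{b_i}$ on $(\mathcal U,o_i)$, we prove two claims by induction on $s$.

- A node $p$ of level $\ell$ has the state of $\pi_i(p)$ for $s\le2\ell$.
- For $s\le2\ell-1$, the positive-order states of a block attached at level $\ell$ equal those of its image if it is faithful, and those of its free run if it is collapsed.

Both hold at $s=0$. A block attached at level $\ell$ has only nodes of level at least $\ell-1$. Their states are correct at layer $s-1\le2\ell-2$, which gives the second claim at layer $s$.

For the first claim, all blocks at $p$ are correct at layer $s-1\le2\ell-1$. The faithful blocks deliver exactly what $\pi_i(p)$ hears. The source cancels the collapsed flow-free blocks. The two edges in an opposite pair have equal input rows and hence equal free runs. One enters $p$ and the other leaves it, so their messages cancel. This proves the first claim.

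Since $R\le2r$, the root outputs for $(o_1,b_1)$ and $(o_2,b_2)$ are $F(\mathcal K,o,v)$ and $F(\mathcal K,o,v')$. Lemma B.2 gives the inequality. Optimality is shown in Section 5. ∎

*Proof of Corollary 1.* By induction, all ports are silent and all nodes have the same color in every round. By Theorem 1, all outputs are within $\varepsilon$ of some constant. The root-mean-square distance from the target to any constant is at least $s$. The root-mean-square error is therefore at least $s-\varepsilon$. ∎

### B.3 Optimality on Graphs

**Setting.** For a continuous nonpolynomial $\psi$, the functions $u\mapsto\psi(a\cdot u+b)$ have dense span in the continuous functions on any compact subset of Euclidean space (Leshno et al., 1993). On a finite set, they therefore span all functions.

Take the disjoint union of the given graphs, and extend its inputs by zero after time $T$. By Proposition 1, an edge channel of a Paired STORM defines a function on oriented edges, independent of the orientation of the other edges. Let $V_t^{(0)}$ and $V_t^{(1)}$ be the spans of all node and edge hidden channels at time $t$, over all Paired STORMs. These spaces are finite dimensional and hence closed. Running models in parallel makes any finite list of their elements available in one model.

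An *argument at time $s$* is a finite list of quantities of the following kinds:

- the simplex's own input $x_s$;
- its own values of functions in $V_{s-1}^{(0)}$ or $V_{s-1}^{(1)}$;
- at an oriented edge $(a,b)$, differences $g(b)-g(a)$ with $g\in V_{s-1}^{(0)}$;
- at a node $v$, sums $\sum_{a\sim v}[g(a,v)-g(v,a)]$ with $g\in V_{s-1}^{(1)}$.

**Lemma B.4 (Interpolation).** *Every function of an order-$k$ argument $u$ at time $s$ belongs to $V_t^{(k)}$ for all $t\ge s$.*

*Proof.* Take a model that provides $u$, and append a channel whose candidate pre-activation at time $s$ is $G_s=a\cdot u+b$. For an edge, also append the partner channel that evaluates the same expression on the reversed edge. These weights satisfy P1 and P2.

Give the new channels constant input gate $\delta$, output gate $1/2$ and forget gate $f$. No channel reads them, so their pre-activations $G_j$ do not depend on $\delta$ or $f$. Their hidden state is

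$$
h_t=\tfrac12\tanh\Big(\delta\sum_{j=1}^tf^{\,t-j}\tanh G_j\Big).
$$

Multiplying by $2/\delta$ and letting $\delta\to0$ shows that $\sum_jf^{t-j}\tanh G_j\in V_t^{(k)}$. Since $\tau_{\min}<\tau_{\max}$, this holds on an interval of values of $f$. Every coefficient of this polynomial in $f$ therefore lies in $V_t^{(k)}$, including $\tanh(a\cdot u+b)$. These functions span all functions of $u$. ∎

*Proof of Theorem 2.* Applying Lemma B.4 for $s=1,\dots,T$ makes every function of a simplex's input history available from time $T$ onward.

Suppose that all functions of $\chi_j$ are available from time $T+2j$ onward. Write $e_c$ for the indicator vector of color $c$. One step later, edges have all functions of the key

$$
\kappa(a,b):=\big(x(a,b),\ e_{\chi_j(b)}-e_{\chi_j(a)}\big).
$$

After another step, a node $v$ has all functions of $\chi_j(v)$ and the numbers

$$
m_v(\kappa):=\#\{a\sim v:\kappa(a,v)=\kappa\}-\#\{a\sim v:\kappa(v,a)=\kappa\}.
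$$

If $\kappa=(x,e_{\chi_j(v)}-e_c)$ with $c\ne\chi_j(v)$, the second count is zero. Then $m_v(\kappa)$ is the multiplicity of the corresponding bichromatic port. If $\kappa=(x,0)$ and $x$ has nonzero flow, $m_v(\kappa)$ is the difference between the multiplicities of two opposite ports. These numbers determine $\chi_{j+1}(v)$, and part 1 follows by induction.

For part 2, Theorem 1 places all values of $F$ on nodes of a given $\chi_r$ color, under all orientations, in an interval of length $2\varepsilon(F)$. Apply part 1 to the midpoints of these intervals. Optimality is shown in Section 5. ∎

### B.4 Exact Simulation with the Clamped Forget Gate

**Setting.** In a *finite protocol*, each simplex has a state from a finite set, initially a function of $x_1$. In each round, it sends its faces and cofaces integer vectors determined by its state, and it hears the signed sums in (3). Its next state depends on its current state and on finitely many integer linear inequalities in what it hears.

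**Lemma B.5 (Simulation).** *If the sets $\mathcal X_k$ are finite, any function of a node's state after $n$ rounds of a finite protocol is the output of a STORM at time $2n+1$. One STORM does this for all instances and orientations.*

*Proof.* **Step 1: Threshold layers.** Encode states by indicator vectors, so that messages are linear in the encoding. One layer of threshold units copies the state and evaluates the inequalities. A second computes the indicator of the resulting bit pattern, from which the new state is obtained linearly.

We thus get binary layers $z_0,\dots,z_{2n}$, each including a constant coordinate $1$. Every coordinate of $z_{s+1}$ has the form $\mathbb 1[\ell\ge1]$, where $\ell$ is an integer linear form in $z_s$ and its signed sums.

We construct linear combinations $y^s_t$ of hidden channels such that

$$
y^s_t=0\quad(t\le s),\qquad y^s_{s+1}=z_s .
\tag{5}
$$

**Step 2: Inputs.** Channels that read only the simplex's own input give $h_1=\frac12\tanh(\frac12\tanh(a\cdot x_1+b))$. By the interpolation fact in Appendix B.3, these span all functions on the finite alphabet. Together with $h_0=0$, this gives (5) for $s=0$.

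**Step 3: Induction.** Choose $M>0$ with $\operatorname{softplus}(-M)\le\tau_{\min}$ and $\operatorname{softplus}(M)\ge\tau_{\max}$. For each threshold unit, add a channel with

$$
G_i=G_o=0,\qquad G_z=1,\qquad G_\tau=-M+2M\,\ell(y^s_{t-1}).
$$

Also add a reference channel with the same $G_i,G_o,G_z$ and with $G_\tau=-M$.

By (5), the two channels agree through time $s+1$, when their common cell value is a positive constant. At time $s+2$, the value of $\ell$ is an integer. The forget gate is therefore exactly $e^{-1/\tau_{\max}}$ if $\ell\ge1$, and exactly $e^{-1/\tau_{\min}}$ otherwise. The difference between the two hidden states is a fixed positive multiple of $\mathbb 1[\ell\ge1]$. Rescaling it gives (5) for $s+1$. ∎

### B.5 Separation at Order Two

**Setting.** We recall the construction of Cai et al. (1992). Start with a connected cubic graph. For each vertex $u$ and incident edge $e$, create *twins* $a_{u,e},b_{u,e}$. For each even subset $S$ of the three edges at $u$, create a *middle vertex*, adjacent to $a_{u,e}$ for $e\in S$ and to $b_{u,e}$ for $e\notin S$. Join the twin pairs at the two ends of each edge by a perfect matching. Each twin pair, and each set of four middle vertices, receives its own color.

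Switching one matching produces a second colored graph. Cai et al. prove that the two graphs are not isomorphic, and that for every $k$ the cubic graph can be chosen so that $k$-WL does not distinguish them.

*Proof of Theorem 3.* We may assume $k\ge3$.

**Step 1: The complexes.** Add an edge between the two members of each twin pair, obtaining $\Gamma_0$ and $\Gamma_1$. These graphs are triangle-free. Let $\mathcal K_i$ be the cone over $\Gamma_i$, with an apex $w_i$ of a new color $0$. It is a clique complex of order two. Node inputs are the colors, constant in time.

The added edges are determined by colors and equality. A winning strategy in the bijective pebble game for $k$-WL therefore remains winning, and it extends to the cones by matching the apexes. So $k$-WL does not distinguish the two rooted graphs.

**Step 2: Paired models fail.** Consider the stable WL coloring of ordered pairs, which determines the multiset over $c$ of the colors of $(a,c)$ and $(c,b)$. By Proposition 1, a Paired STORM assigns states to oriented simplices. We claim that each state is a function of the colors of the ordered pairs of nodes within the simplex.

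By P2, boundary operators act only on alternating functions. On these, they are either signed sums over faces or sums over nodes that extend the simplex. In a clique complex of order two, the latter run over the neighbors of a node or the common neighbors of two nodes. Stability of the coloring shows that these operations preserve the claim, and so does the cell. By induction, the outputs at $w_0$ and $w_1$ agree.

**Step 3: An invariant property.** Now consider an arbitrary instance. A *spoke* is an edge with exactly one endpoint of color $0$, and its other endpoint is its *base*. A spoke is *private* if its base lies on no other spoke. For a node $w$ of color $0$, let $\mathrm{Lk}(w)$ be the colored graph on the bases of its spokes, with $a\sim b$ when $wab$ is a triangle.

Let $\mathcal P(w)$ state that $w$ has color $0$, all its spokes are private, and $\mathrm{Lk}(w)\cong\Gamma_0$. This property does not involve orientations. It holds at $w_0$ and fails at $w_1$. By Lemma B.5, it suffices to decide it by a finite protocol with ten rounds.

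**Step 4: Spokes (rounds 1–3).** Nodes send the indicator vectors of their colors. From the difference it hears, an edge learns whether it is a spoke. If so, it also learns its base color and its direction. From now on, a spoke pointing toward color $0$ negates everything it sends and hears. All spokes thus behave as if directed toward their bases. Other edges always send zero.

Next, spokes send $1$, so each base hears its number of spokes. Bases that hear exactly $1$ reply with $1$, and all other nodes reply with $0$. Each spoke now knows whether it is private.

**Step 5: Exchanges (rounds 4–9).** Suppose that all spokes at $w$ are private. Every triangle containing one of them has the form $wab$ with $ab\in\mathrm{Lk}(w)$. Indeed, a third node of color $0$ would give the base a second spoke. Since $\partial[w,a,b]=[a,b]-[w,b]+[w,a]$, the two spokes have opposite signs in this triangle.

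An *exchange* takes two rounds. Each spoke holds a name $\alpha$ from a finite set and sends $e_\alpha$. Each triangle replies as follows:

- if it hears $e_\alpha-e_\beta$ with $\alpha\ne\beta$, it sends $e_{(\alpha,\beta)}-e_{(\beta,\alpha)}$;
- if it hears zero, it sends a further basis vector $e_*$;
- otherwise it sends zero.

Consider a spoke at $w$ named $\alpha$, and a neighbor in $\mathrm{Lk}(w)$ named $\beta\ne\alpha$. Under either orientation, their triangle contributes $+1$ to coordinate $(\alpha,\beta)$ of what the spoke hears. The spoke therefore learns the set of names, other than its own, held by its neighbors. A triangle between equally named spokes contributes $+1$ in coordinate $*$ to one of them and $-1$ to the other.

We perform three exchanges. The first name is the base color. The second name appends one bit, recording whether coordinate $*$ was positive in the first exchange. The third name appends the set learned in the second exchange. After the third exchange, each spoke forms a *report* consisting of its privacy flag, its third name, and the set just learned.

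**Step 6: Decision (round 10).** Each spoke sends the indicator vector of its report. A node $w$ of color $0$ hears the negative of the histogram of its reports. It accepts if all reports are private, their third names are distinct, and they describe a colored graph isomorphic to $\Gamma_0$. Only finitely many histograms are accepted, so the protocol is finite. Nodes of other colors reject.

If $w$ accepts, its spokes are private and distinctly named. The reports then describe $\mathrm{Lk}(w)$ exactly, so $\mathcal P(w)$ holds.

Conversely, suppose that $\mathcal P(w)$ holds, and take any orientation. The only monochromatic edges of $\Gamma_0$ join twins, so the first exchange gives different bits to the two members of each pair. Every twin now has a unique second name. Middle vertices of the same color have different sets of neighboring twins, so all third names are distinct. The reports describe $\Gamma_0$, and $w$ accepts. ∎

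## C Limitations and Future Work

The lower bound concerns node outputs and measures orientation sensitivity over all complexes. The complexes that witness it can be large, and Section 5 shows that the statement fails under a degree bound. It does not limit a model that is used on one complex with one orientation. It also excludes normalizations recomputed from each complex, such as division by degrees or by a spectral norm. A normalization constant frozen after training is covered.

The obstruction arises when adjacent nodes have equal colors. If all adjacent nodes already have different input histories, no port is silent or canceled.

Theorems 2 and 3 are existence results, with no useful bounds on width or weight size and no claim about training. Theorem 3 uses a finite alphabet and the clamp in (2). At order two and above, (4) is only shown to be an upper bound on invariant separating power, and an exact description remains open.
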